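\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\LSD}{{\rm LSD}}
\newcommand{\LD}{{\rm LD}}

\title{The Logarithmic Super Divergence in Count Models:\\ Sharp Growth Rates of Bahadur Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maji, Ghosh and Basu (2014) observed that the null limit laws of procedures based on the logarithmic super divergence involve only the first of its two tuning parameters $(\beta,\gamma)$. We determine how far this extends to exponentially small upper tail probabilities. We work in a class of one-parameter exponential families for counts that includes the Poisson and geometric models. Put $A=1+\gamma(1-\beta)$ and $B=1+\beta-A$. If $A,B>0$, the Bahadur efficiency at the mean $\mu$ has exact order $\mu^{\tau-1}$ as $\mu\to\infty$, with an explicit exponent $\tau(\beta,\gamma)$. In the geometric model $\tau=1$ only for the logarithmic density power divergences, and in the Poisson model $\tau<3/4$ throughout. If $B<0$ the efficiency is zero. Near the null the other subfamily is the better one. For the logarithmic power divergences with $-1<\gamma<0$ the one-sided test has efficiency exactly one on an explicit interval, whose defining constant is best possible. For $\beta>0$ and $A,B>0$ its efficiency is below one at every alternative.
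\end{abstract}

\section{Introduction}

Much of the appeal of minimum divergence inference is that robustness can be gained without changing the limit law at the model (Beran, 1977; Simpson, 1987; Lindsay, 1994). The logarithmic super divergence (LSD) of Maji, Ghosh and Basu (2014) joins the logarithmic power divergence (LPD) family to the logarithmic density power divergence (LDPD) family of Jones et al.\ (2001). Maji, Ghosh and Basu point out that, in discrete models, the null limit laws of the resulting estimators and tests do not involve the tuning parameter $\gamma$. Their geometric and Poisson examples nevertheless show estimates and $p$-values that vary greatly with $\gamma$. Ghosh (2015) gives parallel limit theorems for the $S$-divergence. Roy et al.\ (2026) compare the members of a still larger class by asymptotic variance and breakdown point.

Under a fixed alternative the $p$-value is governed by large deviations, about which a limit law says nothing. On this scale Bahadur's bound limits every consistent estimator (Bahadur, 1971), and maximum likelihood attains the bound in convex exponential families (Kester and Kallenberg, 1986). Vidyashankar and Collamore (2021) studied large deviations of the minimum Hellinger distance estimator. Collamore and Vidyashankar (2025) have announced work on the Bahadur efficiency of more general divergence estimators, in which the rate is expressed as a constrained infimum of Kullback--Leibler divergences. For goodness-of-fit statistics, which pose a different problem, see Hoeffding (1965) and Harremo\"es and Vajda (2010).

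A variational formula of this type follows from Sanov's theorem, as in Groeneboom, Oosterhoff and Ruymgaart (1979), and for us it is only the starting point. The difficulty lies in evaluating it, since the constraint concerns the global optimum of a non-convex criterion. Let $I(\mu)$ be the exponential rate of the null probability that the minimum LSD estimator of the mean is at least $\mu$, and let $I_*(\mu)$ be Bahadur's bound. We consider count families whose standard deviation grows like $\mu^\sigma$, in the sense of Assumptions 1 and 2 below. For $A,B>0$ our main result is
\begin{equation}\label{tau}
\frac{I(\mu)}{I_*(\mu)}\asymp\mu^{\tau-1}\quad(\mu\to\infty),\qquad
\tau=\frac{A(1+\beta)+\sigma\min(B,A\beta)}{(2-\sigma)A(1+\beta)+\sigma\max(B,A\beta)} .
\end{equation}
So the independence of $\gamma$ fails by a power of $\mu$. In the opposite direction, for $\beta=0$ and $-1<\gamma<0$ it holds exactly on an explicit interval above the null mean, where $I=I_*$. To our knowledge neither the exponent nor the interval was known, even for the Hellinger distance. Our proofs do not use the limit theorems cited above.

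Section \ref{sec:def} recalls the divergence. Section \ref{sec:ld} contains the large deviation results, and Section \ref{sec:ex} specializes them to the geometric and Poisson models. Section \ref{sec:test} treats the one and two sample tests, and Section \ref{sec:con} concludes. Two longer computations are in the Appendix.

\section{The Logarithmic Super Divergence}\label{sec:def}

For densities $g,f$ on $\{0,1,2,\ldots\}$, $\beta\ge0$ and $\gamma\in\mathbb R$, let
\[
\LSD(g,f)=\frac1A\log\sum f^{1+\beta}-\frac{1+\beta}{AB}\log\sum g^Af^B+\frac1B\log\sum g^{1+\beta},
\]
where $A=1+\gamma(1-\beta)$ and $B=1+\beta-A$. The LPD family is the case $\beta=0$, and the LDPD family is the case $A=1$. The choice $\beta=0$, $A=1/2$ gives the minimum Hellinger distance estimator.

We assume throughout that $A>0$ and $B\ne0$. For $A<0$ a single empty cell makes the divergence infinite, and for $AB=0$ it is defined only as a limit. We write $\LD(g,f)=\sum g\log(g/f)$ for the likelihood disparity and $\bar g$ for the mean of $g$.

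\subsection{Estimating Equation}

Consider an exponential family $f_\mu(x)=h(x)\exp\{\theta_\mu x-\kappa(\theta_\mu)\}$ indexed by its mean $\mu$, and let $f_0$ be the point mass at zero. Define
\[
\|f\|=\Big(\sum f^{1+\beta}\Big)^{1/(1+\beta)},\qquad k_\mu=\Big(\frac{f_\mu}{\|f_\mu\|}\Big)^B,\qquad \rho(g,\mu)=\sum_x g^A(x)k_\mu(x).
\]
Minimizing $\LSD(g,f_\mu)$ amounts to maximizing $\rho(g,\mu)$ if $B>0$, and to minimizing it if $B<0$. Let $r_n$ be the vector of relative frequencies of a sample of size $n$. The estimator $\hat\mu_n$ is any global minimizer of $\LSD(r_n,f_\mu)$ over $\mu\ge0$.

Put $\Lambda(z)=\log\sum h^{1+\beta}(x)e^{zx}$ and
\[
m_\beta(\mu)=\frac{\sum xf_\mu^{1+\beta}}{\sum f_\mu^{1+\beta}}=\Lambda'((1+\beta)\theta_\mu).
\]
The estimating equation sets the following derivative to zero:
\begin{equation}\label{score}
\frac{\partial\log\rho(g,\mu)}{\partial\theta_\mu}=B\left\{\frac{\sum x\,g^Af_\mu^B}{\sum g^Af_\mu^B}-m_\beta(\mu)\right\}.
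\end{equation}

\section{Large Deviation Properties of the Minimum LSD Estimators in Discrete Models}\label{sec:ld}

The following assumptions are in force, except in the general part of Theorem \ref{zone}.
\begin{enumerate}
\item We have $h(x)>0$ for all $x$, and the natural parameter space is open. In particular $\mu$ ranges over $(0,\infty)$.
\item There are $\sigma\in[1/2,1]$ and $c,C>0$ such that, with $w_\mu=(1+\mu)^\sigma$,
\begin{align*}
f_\mu(x)&\le Cw_\mu^{-1}e^{-c|x-\mu|/w_\mu}&&\text{for all }\mu\text{ and }x,\\
f_\mu(x)&\ge cw_\mu^{-1}&&\text{for }\mu\ge1\text{ and }\mu\le x\le\mu+w_\mu .
\end{align*}
\end{enumerate}
By Stirling's formula the Poisson family satisfies these with $\sigma=1/2$. The negative binomial family of fixed size $k\ge1$ satisfies them with $\sigma=1$, because there $f_\mu(x)\asymp w_\mu^{-k}(1+x)^{k-1}(1+k/\mu)^{-x}$. The geometric family is the case $k=1$.

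Fix a null mean $\mu_0>0$ and let $I_*(\mu)=\LD(f_\mu,f_{\mu_0})$. By Cram\'er's theorem this is the rate of the maximum likelihood estimator, the sample mean. The constants $c,C$ and those implicit in $\asymp$ may depend on the model, $\beta$, $\gamma$ and $\mu_0$, and may change from line to line. Since $\log(f_\mu/f_{\mu_0})$ is affine in $x$,
\begin{equation}\label{pyth}
\LD(g,f_{\mu_0})=I_*(\mu)+\LD(g,f_\mu)+(\theta_\mu-\theta_{\mu_0})(\bar g-\mu)
\end{equation}
whenever $\bar g<\infty$. Finiteness of $\LD(g,f_{\mu_0})$ implies $\bar g<\infty$, because $f_{\mu_0}$ has an exponential moment.

\subsection{The Rate Function}

Put $b=B/(1+\beta)$. Let $L(x)=\log x$ if $\sigma=1/2$, and $L(x)=1$ otherwise.

\begin{lemma}\label{est}
\begin{enumerate}
\item $\|f_\mu\|\asymp w_\mu^{-\beta/(1+\beta)}$ for $\mu\ge0$, and $m_\beta(\mu)\ge c\mu$ for $\mu\ge1$.
\item If $B>0$, then $k_\mu(x)\ge cw_\mu^{-b}$ for $\mu\ge1$ and $\mu\le x\le\mu+w_\mu$. For all $\mu$ and $x$,
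\begin{equation}\label{kup}
k_\mu(x)\le Cw_\mu^{-b}e^{-c|x-\mu|/w_\mu}\le Cw_\mu|x-\mu|^{-1-b}.
\end{equation}
\item As $x\to\infty$, both $I_*(x)$ and $\log\{1/f_{\mu_0}(x)\}$ have exact order $xL(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The interval $[\mu,\mu+w_\mu]$ contains at least $w_\mu/2$ integers. Summing the bounds of Assumption 2 therefore gives part 1; for $\mu\le1$ we also use $f_\mu(0)\ge f_1(0)$. Part 2 follows from part 1 and $e^{-ct}\le Ct^{-1-b}$.

By Assumption 2 the variance $V(\mu)$ has order $\mu^{2\sigma}$ for large $\mu$. Integrating $I_*''=1/V$ twice gives the order of $I_*$. Finally,
\[
\log\{1/f_{\mu_0}(x)\}=I_*(x)+\log\{1/f_x(x)\}=I_*(x)+O(\log x).\qedhere
\]
\end{proof}

For $B>0$ let $T(g)$ be the set of maximizers of $\rho(g,\cdot)$ on $[0,\infty)$. We give the set of densities the $\ell^1$ metric, which induces the weak topology. Sanov's theorem says that under $f$ the sequence $r_n$ satisfies the large deviation principle in this topology. Its rate function is $\LD(\cdot,f)$, which has compact level sets (Dembo and Zeitouni, 1998, Theorem 6.2.10).

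\begin{lemma}\label{ldp}
Let $B>0$. Each $T(g)$ is nonempty and compact, and $T(f_\mu)=\{\mu\}$. Any open set containing $T(g)$ contains $T(g')$ for all $g'$ close to $g$. For $\mu>\mu_0$,
\begin{equation}\label{rate}
\lim_{n\to\infty}-\frac1n\log P_{\mu_0}(\hat\mu_n\ge\mu)=I(\mu):=\min\{\LD(g,f_{\mu_0}):\max T(g)\ge\mu\}.
\end{equation}
The function $I$ is continuous and nondecreasing, and $0<I\le I_*$.
\end{lemma}

\begin{proof}
Since $\sum k_\mu^{1/b}=1$, H\"older's inequality gives
\[
\sup_\mu|\rho(g,\mu)-\rho(g',\mu)|\le C\Big(\sum|g-g'|\Big)^{\min(A,1)} .
\]
If $g$ has finite support, $\rho(g,\cdot)$ is continuous, and it vanishes at infinity by (\ref{kup}). By uniform approximation the same holds for every $g$. Also $\rho(g,\mu)>0$ for $\mu>0$. These facts and the equality case of H\"older's inequality give the claims about $T$.

It follows that $F_\mu=\{g:\max T(g)\ge\mu\}$ is closed and $G_\mu=\{g:\min T(g)>\mu\}$ is open. By Sanov's theorem, (\ref{rate}) holds if $\LD(\cdot,f_{\mu_0})$ has the same infimum on these two sets.

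Take $g\in F_\mu$ with finite disparity, and $\nu\in T(g)$ with $\nu\ge\mu$. If $g$ is a point mass $\delta_x$, put $g_\eta=(1-\eta)\delta_x+\eta\delta_{x+1}$. Otherwise put $g_\eta(x)\propto g(x)\{1+\eta x/(1+x)\}$. For small $\eta>0$ the ratio $\rho(g_\eta,\lambda)/\rho(g,\lambda)$ has positive derivative in $\theta_\lambda$. In the first case this is immediate. In the second, the ratio is the mean of a strictly increasing function under the nondegenerate exponential family proportional to $g^Af_\lambda^B$.

Consequently $\rho(g_\eta,\lambda)\le\rho(g_\eta,\nu)$ for $\lambda\le\nu$, and $\rho(g_\eta,\cdot)$ has positive derivative at $\nu$. Thus $g_\eta\in G_\mu$. As $\eta\to0$ we have $\LD(g_\eta,f_{\mu_0})\to\LD(g,f_{\mu_0})$, so the two infima agree.

Left continuity of $I$ follows from $F_\mu=\bigcap_{\nu<\mu}F_\nu$ and compactness of level sets. Right continuity follows from $G_\mu\subset\bigcup_{\nu>\mu}F_\nu$. Finally, $f_\mu\in F_\mu$ and $f_{\mu_0}\notin F_\mu$.
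\end{proof}

When $B<0$ there is no exponential decay at all.

\begin{theorem}\label{neg}
Let $B<0$. For every $\mu>0$ there is a constant $C_\mu$ such that $P_{\mu_0}(\hat\mu_n>\mu)\ge n^{-C_\mu}$ for all $n\ge2$.
\end{theorem}

\begin{proof}
Here $\log\rho(r_n,\mu)=\log\sum r_n^Ah^Be^{B\theta_\mu x}+|b|\Lambda((1+\beta)\theta_\mu)$ is strictly convex in $\theta_\mu$. By (\ref{score}),
\begin{equation}\label{sign}
\hat\mu_n>\mu\iff\sum_x r_n^A(x)f_\mu^B(x)\{x-m_\beta(\mu)\}>0 .
\end{equation}
The negative terms sum to at least $-C_1$, where $C_1$ does not depend on the sample. Let $z_n$ be the least integer $z\ge m_\beta(\mu)+1$ with $f_\mu^B(z)>C_1n^A$. Then $X_1=z_n$ forces $\hat\mu_n>\mu$. Lemma \ref{est}(3), with $\mu$ in place of $\mu_0$, gives $z_nL(z_n)=O(\log n)$. Applied again, it gives $\log\{1/f_{\mu_0}(z_n)\}=O(\log n)$.
\end{proof}

\subsection{Distant Alternatives}

We now prove the main theorem. Its least favourable distributions weaken the fit of the bulk of the data to every model element, so that a small distant cluster wins. This recalls Huber's (1984) observation that the breakdown point of a redescending $M$-estimator depends on how dispersed the good data are. The extra feature here is the role of $A$. For $A<1$ the bulk is placed on a sparse grid and the cluster is spread out. For $A>1$ the bulk is spread out and the cluster is a single atom.

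\begin{theorem}\label{main}
Let $A,B>0$, and let $\tau$ be as in (\ref{tau}). Under Assumptions 1 and 2, as $\mu\to\infty$,
\[
I(\mu)\asymp\mu^\tau L(\mu),\qquad\text{and hence}\qquad I(\mu)/I_*(\mu)\asymp\mu^{\tau-1}.
\]
Moreover $0<\tau\le1$, with $\tau=1$ if and only if $\sigma=1$ and $A=1$.
\end{theorem}

\begin{proof}
Since $A\beta-B=(1+\beta)(A-1)$, we may put
\[
p=b+(A-1)_+=\frac{\max(B,A\beta)}{1+\beta},\qquad q=b-(1-A)_+=\frac{\min(B,A\beta)}{1+\beta}.
\]
Let $\xi=A(1-\sigma)+\sigma p>0$. Then $\tau=(A+\sigma q)/(A+\xi)$. The denominator exceeds the numerator by $A(1-\sigma)+\sigma|A-1|$, which proves the last assertion.

\medskip\noindent{\bf Lower bound on $I$.}
Let $g$ attain the minimum in (\ref{rate}), and take $\nu\in T(g)$ with $\nu\ge\mu\ge1$. Put $\rho^*=\rho(g,\nu)$ and $y=2(\bar g+1)$. We bound $\rho^*$ from both sides in terms of $y$.

Let $\nu_1=1$, $\nu_{j+1}=\nu_j+w_{\nu_j}$ and $W_j=[\nu_j,\nu_{j+1})$. The interval $W_j$ contains at most $2w_{\nu_j}$ integers. By subadditivity if $A\le1$, and by convexity if $A>1$,
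\[
\sum_{x\in W_j}g^A(x)\ge g(W_j)^A(2w_{\nu_j})^{-(A-1)_+}.
\]
Lemma \ref{est}(2) now gives $\rho^*\ge\rho(g,\nu_j)\ge c\,g(W_j)^Aw_{\nu_j}^{-p}$. Also $\rho^*\ge\rho(g,0)=g^A(0)$. By Markov's inequality $g([0,y])\ge1/2$, and $w_t$ varies by at most a factor of two on each $W_j$. Therefore
\[
\frac12\le C(\rho^*)^{1/A}\Big(1+\sum_{\nu_j\le y}w_{\nu_j}^{p/A}\Big)
\le C(\rho^*)^{1/A}\Big(1+\int_1^{2y+1}w_t^{p/A-1}dt\Big)\le C(\rho^*y^\xi)^{1/A}.
\]
Thus $\rho^*\ge cy^{-\xi}$.

By (\ref{score}), $m_\beta(\nu)\rho^*=\sum xg^Ak_\nu$. The terms with $x<m_\beta(\nu)/2$ contribute at most half of this sum. By Lemma \ref{est}(1), $x/m_\beta(\nu)\le C(1+|x-\nu|/w_\nu)$. Hence (\ref{kup}) yields
\[
\rho^*\le Cw_\nu^{-b}\sum_{x\ge m_\beta(\nu)/2}g^A(x)e^{-c|x-\nu|/w_\nu}.
\]
The range of summation has $g$-mass at most $Cy/\nu$. If $A\ge1$, the sum is therefore at most $C(y/\nu)^A$. If $A<1$, it is at most $C(y/\nu)^Aw_\nu^{1-A}$ by H\"older's inequality. In both cases
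\[
\rho^*\le C(y/\nu)^Aw_\nu^{-q}\le Cy^A\mu^{-A-\sigma q}.
\]
Comparing the two bounds gives $y\ge c\mu^\tau$. By (\ref{pyth}) applied at $\bar g$, and Lemma \ref{est}(3), we get $I(\mu)\ge I_*(\bar g)\ge c\mu^\tau L(\mu)$ for large $\mu$.

\medskip\noindent{\bf Upper bound on $I$.}
If $\tau=1$ the bound $I\le I_*$ suffices, so let $\tau<1$.

We first construct the bulk. For an integer $y\ge2$, let $\Delta=\lceil y^\sigma\rceil$ if $A<1$ and $\Delta=1$ if $A\ge1$. Let $u$ be uniform on $S=\{y,y+\Delta,y+2\Delta,\ldots\}\cap[y,2y]$, so that $y/\Delta\le|S|\le2y/\Delta$. We claim that
\[
\sum_{x\in S}k_\lambda(x)\le Cy^{\sigma(1-b)}/\Delta\qquad\text{for all }\lambda\ge0 .
\]
If $y/2\le\lambda\le4y$, the first inequality in (\ref{kup}) bounds the sum by $Cw_\lambda^{-b}(1+w_\lambda/\Delta)$. This suffices, because $w_\lambda\asymp y^\sigma\ge\Delta/2$. For all other $\lambda$ we have $|x-\lambda|\ge(y+\lambda)/3$ on $S$. The second inequality in (\ref{kup}) then bounds each term by $C(y+\lambda)^{\sigma-1-b}\le Cy^{\sigma(1-b)-1}$. This proves the claim. Multiplying by $|S|^{-A}$, we obtain
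\begin{equation}\label{bulk}
\sup_{\lambda\ge0}\rho(u,\lambda)\le Cy^{-A+\sigma(1-b)}\Delta^{A-1}\le Cy^{-\xi}.
\end{equation}

Next we construct the cluster. Let $R\ge2$. If $A<1$, let $v$ be uniform on the integers in $[R\mu,R\mu+w_{R\mu}]$. If $A\ge1$, let $v$ be the point mass at $\lceil R\mu\rceil$. On the support of $v$ we have $k_{R\mu}\ge cw_{R\mu}^{-b}$. On the same set, for $\lambda\le\mu$, (\ref{kup}) gives
\[
k_\lambda\le C\mu\{(R-1)\mu\}^{-1-b}\le CR^{-1}w_{R\mu}^{-b}.
\]
The constants here do not depend on $R$. We can thus fix $R$ so that, for all $\mu\ge1$,
\begin{equation}\label{cluster}
\sup_{\lambda\le\mu}\rho(v,\lambda)\le\tfrac12\rho(v,R\mu),\qquad\rho(v,R\mu)\ge c\mu^{-\sigma q}.
\end{equation}

Finally put $\varepsilon=\mu^{\tau-1}$, $y=\lceil D\mu^\tau\rceil$ and $g=(1-\varepsilon)u+\varepsilon v$. By (\ref{cluster}) and the definition of $\tau$, we have $\varepsilon^A\rho(v,R\mu)\ge c\mu^{-\tau\xi}$. Fix $D$ so large that the right side of (\ref{bulk}) is less than half of this lower bound. For large $\mu$ the supports of $u$ and $v$ are disjoint. So for every $\lambda\le\mu$,
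\[
\rho(g,\lambda)\le\rho(u,\lambda)+\varepsilon^A\rho(v,\lambda)<\varepsilon^A\rho(v,R\mu)\le\rho(g,R\mu).
\]
Hence $\min T(g)>\mu$. By Lemma \ref{est}(3),
\[
I(\mu)\le\sum g\log(1/f_{\mu_0})\le C\{yL(y)+\varepsilon\mu L(\mu)\}\le C\mu^\tau L(\mu).\qedhere
\]
\end{proof}

For fixed $\beta$, formula (\ref{tau}) increases in $A$ on $(0,1]$ and decreases on $[1,1+\beta)$. So for each $\beta>0$ the LDPD has the largest exponent.

The exponent is always positive, and the logarithms in the LSD matter for this. Deleting them gives the $S$-divergence, for which the corresponding rate can be bounded in $\mu$.

\begin{proposition}\label{sdiv}
Let $\sigma<1$ and $\beta,A,B>0$. Let $E_n(\mu)$ be the event that the $S$-divergence between $r_n$ and $f_\lambda$ has no global minimizer $\lambda$ in $[0,\mu]$. There is a constant $C$ such that $\liminf_n n^{-1}\log P_{\mu_0}(E_n(\mu))\ge-C$ for every $\mu$.
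\end{proposition}

\begin{proof}
Minimizing the $S$-divergence amounts to maximizing
\[
U(g,\lambda)=\|f_\lambda\|^B\{\rho(g,\lambda)-b\|f_\lambda\|^A\},
\]
which tends to zero as $\lambda\to\infty$. By Lemma \ref{est}(1), $\|f_\lambda\|^A\ge cw_\lambda^{-p}$. Take $u$ as in (\ref{bulk}). For $\lambda\le4y$ we have $\rho(u,\lambda)\le Cy^{-A(1-\sigma)}w_\lambda^{-p}$. For $\lambda>4y$, (\ref{kup}) gives $\rho(u,\lambda)\le C\lambda\exp(-c\lambda^{1-\sigma})$.

So for one sufficiently large $y$ we have $U(u,\lambda)<0$ for all $\lambda$. Given $\mu$, it follows that $U(g,\cdot)<0$ on $[0,\mu]$ for all $g$ near $u$. Sanov's theorem gives the claim with $C=\LD(u,f_{\mu_0})$.
\end{proof}

\subsection{Alternatives Near the Null}

For $\beta=0$ and $-1<\gamma<0$ there is no loss at all on an interval above the null. This part of the theory needs no special form of the model. Let $t\ge0$ be a statistic on a countable sample space, and write $f^{(s)}\propto fe^{st}$. Call a family $\mathcal F$ of densities \emph{closed under tilting} if, for each $f\in\mathcal F$, the density $f^{(s)}$ exists and belongs to $\mathcal F$ for all $s$ near zero. Such a family may have any dimension.

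\begin{theorem}\label{zone}
Let $\beta=0$ and $0<A<1$. Let $\mathcal F$ be closed under tilting, and suppose that a minimizer $\hat f_n$ of $\LSD(r_n,\cdot)$ over $\mathcal F$ exists. Let $f,f^{(s)}\in\mathcal F$, where $s>0$ and $t$ is nondegenerate under $f$, and put $\mu=\sum tf^{(s)}$. If $s\mu\le A/B$, then
\[
\lim_{n\to\infty}-\frac1n\log P_f\Big(\sum t\hat f_n\ge\mu\Big)=\LD(f^{(s)},f).
\]
In particular, in our count models $I(\mu)=I_*(\mu)$ whenever
\begin{equation}\label{interval}
0<\mu(\theta_\mu-\theta_{\mu_0})\le\frac AB=\frac{1+\gamma}{|\gamma|}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\nu=\sum t\hat f_n$ and $\bar t=\sum tr_n$. The density $\hat f_n$ maximizes $f'\mapsto\sum r_n^Af'^B$ over $\mathcal F$. Differentiating along its tilts and applying H\"older's inequality gives
\[
\nu\sum r_n^A\hat f_n^B=\sum(tr_n)^A(t\hat f_n)^B\le\bar t^{\,A}\nu^B .
\]
Define $\Psi(g)=\{\sum g^A(f^{(s)})^B\}^{1/A}$, a continuous function with values in $[0,1]$. On the event $\nu\ge\mu$, the last display and the maximality of $\hat f_n$ give $\bar t\ge\mu\Psi(r_n)$.

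The likelihood ratio of $f$ to $f^{(s)}$ is $\exp[-n\{\LD(f^{(s)},f)+s(\bar t-\mu)\}]$. Therefore
\[
P_f(\nu\ge\mu)\le e^{-n\LD(f^{(s)},f)}\,E_{f^{(s)}}\exp[ns\mu\{1-\Psi(r_n)\}].
\]
We apply Sanov's theorem and Varadhan's lemma for bounded continuous functions (Dembo and Zeitouni, 1998, Theorem 4.3.1). They show that $n^{-1}$ times the logarithm of the expectation tends to
\[
\sup_g\,[s\mu\{1-\Psi(g)\}-\LD(g,f^{(s)})].
\]
By Jensen's inequality, $1-\Psi(g)\le-\log\Psi(g)\le(B/A)\LD(g,f^{(s)})$. The supremum is thus zero when $s\mu\le A/B$. This proves the upper bound on the probability.

The lower bound is Bahadur's argument. Let $f'=f^{(s')}\in\mathcal F$ with $s'>s$. Under $f'$ we have $r_n\to f'$ in $\ell^1$ almost surely, so maximality gives $\sum f'^A\hat f_n^B\to1$. The nonnegative terms $Af'+B\hat f_n-f'^A\hat f_n^B$ then have a sum tending to zero, so $\hat f_n\to f'$ pointwise. By Fatou's lemma, $\liminf\nu\ge\sum tf'>\mu$. A change of measure and the law of large numbers now give $\liminf n^{-1}\log P_f(\nu\ge\mu)\ge-\LD(f',f)$. Let $s'\downarrow s$.
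\end{proof}

Neither the restriction $\beta=0$ nor the constant in (\ref{interval}) can be improved.

\begin{theorem}\label{sharp}
Let $A,B>0$, and let Assumptions 1 and 2 hold.
\begin{enumerate}
\item If $\beta>0$, then $I(\mu)<I_*(\mu)$ for every $\mu>\mu_0$.
\item If $\beta=0$, then for every $\eta>0$ there is an $M$, not depending on $\mu_0$, such that $I(\mu)<I_*(\mu)$ whenever $\mu\ge M$ and $\mu(\theta_\mu-\theta_{\mu_0})\ge A/B+\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 2 is proved in the Appendix. For part 1, put $\psi(x)=f_\mu^\beta(x)\{x-m_\beta(\mu)\}$. This function is nonzero and vanishes at infinity, so $1$, $x$ and $\psi$ are linearly independent. Choose a finitely supported $\phi$ with $\sum\phi=0$, $\sum x\phi=-1$ and $\sum\psi\phi=1$. For small $\eta>0$ put $g_\eta=f_\mu+\eta\phi$. By (\ref{pyth}),
\[
\LD(g_\eta,f_{\mu_0})=I_*(\mu)-\eta(\theta_\mu-\theta_{\mu_0})+O(\eta^2)<I_*(\mu).
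\]

At $\eta=0$ and $\lambda=\mu$, the second derivative of $\log\rho(g_\eta,\lambda)$ in $\theta_\lambda$ is $-AB\Lambda''((1+\beta)\theta_\mu)<0$. So for small $\eta$ this function is concave in $\theta_\lambda$ for $\lambda$ in a fixed neighbourhood of $\mu$. By Lemma \ref{ldp} that neighbourhood contains $T(g_\eta)$. By (\ref{score}), the derivative at $\mu$ has the sign of
\[
\sum g_\eta^Af_\mu^B\{x-m_\beta(\mu)\}=A\eta+O(\eta^2)>0 .
\]
Hence $\min T(g_\eta)>\mu$, and (\ref{rate}) completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

We return to the two models used by Maji, Ghosh and Basu (2014). Table \ref{tab} lists $\tau$ for some of their tuning parameters.

\begin{table}[ht]
\centering
\caption{The exponent $\tau$. A dash marks $B<0$, where the rate is zero. ML marks maximum likelihood, whose efficiency is one.}\label{tab}
\medskip
\begin{tabular}{r|cccc|cccc}\hline
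&\multicolumn{4}{c|}{Geometric}&\multicolumn{4}{c}{Poisson}\\
$\gamma\backslash\beta$&0&0.2&0.6&1&0&0.2&0.6&1\\\hline
$-0.7$&0.300&0.478&0.780&1&0.375&0.488&0.631&0.714\\
$-0.5$&0.500&0.636&0.846&1&0.500&0.565&0.655&0.714\\
$-0.1$&0.900&0.931&0.971&1&0.643&0.666&0.695&0.714\\
$0$&ML&1&1&1&ML&0.684&0.704&0.714\\
$0.5$&--&--&0.879&1&--&--&0.654&0.714\\
$1$&--&--&0.792&1&--&--&0.619&0.714\\\hline
\end{tabular}
\end{table}

\subsection{The Geometric Model}

Here $\tau$ is the smaller of $A(1+2\beta)/(1+\beta+A\beta)$ and its reciprocal. So the LDPD members are the only ones with $A,B>0$ whose efficiency stays away from zero as $\mu\to\infty$.

For the LPD members with $-1<\gamma<0$, the interval (\ref{interval}) contains $(\mu_0,\mu_0/|\gamma|]$, because $\theta_\mu-\theta_{\mu_0}\le1/\mu_0-1/\mu$. The Hellinger estimator is thus exactly efficient at least until the mean has doubled. For the success probability $1/2$ suggested by the peritonitis data we have $\mu_0=1$, and (\ref{interval}) holds up to $\mu=2.66$. For these members we can also identify the constant in Theorem \ref{main}. The proof is in the Appendix.

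\begin{theorem}\label{const}
In the geometric model with $\beta=0$ and $0<A<1$,
\[
I(\mu)\sim\frac{\log(1+1/\mu_0)}{A^A(eB)^B}\,\mu^A\qquad(\mu\to\infty).
\]
\end{theorem}

For the Hellinger distance this reads $I(\mu)/I_*(\mu)\sim2/\sqrt{e\mu}$.

\subsection{The Poisson Model}

For all $A,B>0$ we have
\[
\tau\le\frac{2+3\beta}{3+4\beta}<\frac34 .
\]
So each of these estimators has efficiency $o(\mu^{-1/4})$ as $\mu\to\infty$, however close $(\beta,\gamma)$ is to the maximum likelihood point $(0,0)$. For $\beta=0$ the exponent is $2A/(2A+1)$.

The interval (\ref{interval}) becomes $0<\mu\log(\mu/\mu_0)\le A/B$. Take $\mu_0=0.12$, close to the mean of the control group in the drosophila data. The Hellinger estimator is then exactly efficient up to $\mu=0.61$, which is well beyond the treated mean $0.27$.

\section{Testing Parametric Hypotheses with the LSD}\label{sec:test}

\subsection{One Sample Problem}

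Maji, Ghosh and Basu (2014) test $H_0:\mu=\mu_0$ with $W_n=2n\,\LSD(f_{\hat\mu_n},f_{\mu_0})$. The one-sided version attaches the sign of $\hat\mu_n-\mu_0$ to $W_n$. Let $p_n$ be the exact $p$-value of the test. Its Bahadur slope is the limit of $-2n^{-1}\log p_n$ under the alternative. No test has slope above $2I_*(\mu)$ (Bahadur, 1971), and the one-sided likelihood ratio test attains this value. The Bahadur efficiency is the ratio of the slope to $2I_*(\mu)$.

\begin{theorem}\label{one}
Let the true mean be $\mu>\mu_0$.
\begin{enumerate}
\item If $B>0$, the one-sided test has slope $2I(\mu)$ almost surely. The two-sided test has the same slope for all sufficiently large $\mu$.
\item If $B<0$, both tests have $-\log p_n=O_P(\log n)$, and so have slope zero in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d(\nu)=\LSD(f_\nu,f_{\mu_0})$. Where $d$ is finite, its derivative in $\theta_\nu$ is
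\[
b^{-1}\{\Lambda'((1+\beta)\theta_\nu)-\Lambda'(A\theta_\nu+B\theta_{\mu_0})\},
\]
which has the sign of $\nu-\mu_0$. The value $d(0)$ is finite. The function can be infinite only if $B<0$, and then only on a half-line to the right of $\mu_0$.

Moreover $d(\nu)\to\infty$ as $\nu\to\infty$. To see this, write $d(\nu)=-(Ab)^{-1}\log\sum(f_\nu/\|f_\nu\|)^Ak_{\mu_0}$. For $B>0$ the sum tends to zero, by the proof of Lemma \ref{ldp} with $A$ and $B$ exchanged. For $B<0$ its term at $x=\lceil\nu\rceil$ tends to infinity, by Assumption 2 and Lemma \ref{est}(3).

Let $B>0$. The one-sided $p$-value is the function $\nu\mapsto P_{\mu_0}(\hat\mu_n\ge\nu)$ evaluated at the observed estimate. That estimate tends to $\mu$ almost surely by Lemma \ref{ldp}. Monotonicity in $\nu$, together with (\ref{rate}) and the continuity of $I$, gives the slope. If $d(\mu)>d(0)$, the two-sided $p$-value eventually equals the one-sided one.

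Let $B<0$. We first show that $\hat\mu_n$ is tight under $f_\mu$. The variable $Y=\sum r_n(x)/\{f_\mu(x)(1+x)^2\}$ has mean less than $2$, and $r_n(x)\le Y(1+x)^2f_\mu(x)$. For $M>\mu$, the sum in (\ref{sign}) at $M$ is a positive multiple of
\[
\sum r_n^Af_\mu^Be^{B(\theta_M-\theta_\mu)x}\{x-m_\beta(M)\}\le Y^A\sum(1+x)^{2A+1}f_\mu^{1+\beta}-m_\beta(M)r_n^A(0)f_\mu^B(0).
\]
Since $r_n(0)\to f_\mu(0)$ and $m_\beta(M)\to\infty$, tightness follows.

Now take $M>\mu$ with $d(M)\ge d(0)$. On the event $\hat\mu_n\le M$, both $p$-values are at least $P_{\mu_0}(\hat\mu_n>M)$. By Theorem \ref{neg} this is at least $n^{-C_M}$.
\end{proof}

Thus Theorem \ref{main} gives the exact order of the Bahadur efficiency of both tests. Theorems \ref{zone} and \ref{sharp} apply to the one-sided test.

\subsection{Two-Sample Problem}

Take independent samples of sizes $n_1,n_2$ with $n_2/(n_1+n_2)\to\omega\in(0,1)$. The homogeneity test rejects for large values of $\LSD(f_{\hat\mu^{(1)}},f_{\hat\mu^{(2)}})$. Its exact $p$-value $p_{n_1,n_2}$ is the supremum of the tail probability over the common null mean.

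\begin{theorem}
Let $A,B>0$, let the true means be $0<\mu_1<\mu_2$, and compute $I$ with $\mu_0=\mu_1$. Then almost surely
\[
\limsup\,-n_2^{-1}\log p_{n_1,n_2}\le I(\mu_2).
\]
\end{theorem}

\begin{proof}
The function $d(\nu_1,\nu_2)=\LSD(f_{\nu_1},f_{\nu_2})$ is continuous. It is strictly increasing in $\nu_2>\nu_1$, by the preceding proof with $A$ and $B$ exchanged. Given $\mu'>\mu_2$, choose a neighbourhood $U\subset(0,\mu_2)$ of $\mu_1$ with $\inf_{\nu\in U}d(\nu,\mu')>d(\mu_1,\mu_2)$.

The observed divergence tends to $d(\mu_1,\mu_2)$ almost surely. So eventually
\[
p_{n_1,n_2}\ge P_{\mu_1}(\hat\mu^{(1)}\in U)\,P_{\mu_1}(\hat\mu^{(2)}\ge\mu').
\]
The first factor tends to one. Apply (\ref{rate}) to the second, and let $\mu'\downarrow\mu_2$.
\end{proof}

In the Poisson model we may compare with the conditional binomial test. Put $\bar\mu=(1-\omega)\mu_1+\omega\mu_2$. On the same scale, its $p$-value has exponent
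\[
\mu_2\log\frac{\mu_2}{\bar\mu}+\frac{1-\omega}{\omega}\,\mu_1\log\frac{\mu_1}{\bar\mu}\sim\mu_2\log\frac1\omega\qquad(\mu_2\to\infty).
\]
For fixed $\mu_1$, the relative efficiency of every LSD test with $A,B>0$ is therefore $O(\mu_2^{\tau-1}\log\mu_2)=o(\mu_2^{-1/4})$.

\section{Conclusion}\label{sec:con}

In the count models studied here, upper tail large deviations separate the two families that the LSD joins. Among the members with $A>0$ and $B\ne0$, only the LPD members with $-1<\gamma<0$ ever attain Bahadur's bound. Only the LDPD members can keep a positive fraction of it as $\mu\to\infty$, and they do so exactly when $\sigma=1$. We have not treated the limiting line $B=0$ with $\beta>0$, or lower tails in count models. In the two-sample problem we have bounded the slope from above only.

\section*{Appendix}

\noindent{\bf Proof of Theorem \ref{sharp}(2).}
The construction empties the cell at zero. All limits are taken as $\mu\to\infty$, and none of them involves $\mu_0$. Choose $A'\in(A,1)$ with $A'/(1-A')<A/B+\eta$. Put $\pi=f_\mu(0)$ and $\nu=\mu(1-\pi/A')$, and let $g$ be $f_\nu$ conditioned on $x\ge1$.

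By Assumption 2, $\pi\le Cw_\mu^{-1}e^{-c\mu/w_\mu}$. The same assumption gives $\kappa''\asymp w_\mu^2$ and $|\kappa'''|\le Cw_\mu^3$ on $[\theta_\nu,\theta_\mu]$. Hence
\[
\mu(\theta_\mu-\theta_\nu)=O(\pi\mu^2/w_\mu^2)\to0 .
\]
It follows that $f_\nu(0)\sim\pi$, and that $\kappa''$ varies by a factor $1+o(1)$ on $[\theta_\nu,\theta_\mu]$.

Since $\bar g=\nu/\{1-f_\nu(0)\}$, we get $\mu-\bar g\sim\pi\mu(1-A')/A'$. Also
\[
\LD(g,f_\mu)=-\log\{1-f_\nu(0)\}+(\theta_\mu-\theta_\nu)(\mu-\bar g)-\LD(f_\mu,f_\nu)\le\{1+o(1)\}\pi .
\]
If $\mu(\theta_\mu-\theta_{\mu_0})\ge A/B+\eta$, then (\ref{pyth}) gives, for large $\mu$,
\[
\LD(g,f_{\mu_0})-I_*(\mu)\le\pi\Big\{1-\Big(\frac AB+\eta\Big)\frac{1-A'}{A'}+o(1)\Big\}<0 .
\]

It remains to show that $\rho(g,\cdot)$ has positive derivative on $(0,\mu]$, so that $\min T(g)>\mu$. For $\lambda$ in this range define $z$ by $\theta_z=A\theta_\nu+B\theta_\lambda$. By (\ref{score}) the derivative has the sign of $z/\{1-f_z(0)\}-\lambda$. If $\lambda\le\nu$, then $z\ge\lambda$ and the sign is positive. If $\nu<\lambda\le\mu$, then $\nu<z<\lambda$ and $f_z(0)\ge\pi$. Uniformly in such $\lambda$,
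\[
\lambda-z\le\{1+o(1)\}A(\lambda-\nu)\le\{1+o(1)\}\frac A{A'}\pi\mu<\pi z\le\frac z{1-f_z(0)}-z .
\]
So the sign is positive here too. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{const}.}
Put $Z=\mu^A/\{A^A(eB)^B\}$, $x_0=\mu^{(1+A)/2}$ and $a_0=\log(1+1/\mu_0)$. Then $I_*(x)\sim a_0x$ as $x\to\infty$. Since $\beta=0$, we have $k_\lambda=f_\lambda^B$ and $m_0(\lambda)=\lambda$. We use the bounds
\[
(1+\lambda)^{-1}e^{-x/\lambda}\le f_\lambda(x)\le(1+\lambda)^{-1}e^{-x/(1+\lambda)} .
\]

For the lower bound, let $g$ attain the minimum in (\ref{rate}). Take $\nu\in T(g)$ with $\nu\ge\mu$, and put $\rho^*=\rho(g,\nu)$. Since $I_*(\bar g)\le I(\mu)$, Theorem \ref{main} gives $\bar g=O(\mu^A)$. So $\pi:=g([0,x_0])\to1$. Write $\bar g=y+z$, where $y=\sum_{x\le x_0}xg(x)$.

Take $\lambda=1+y/\pi$. Using $g^A\ge g$ and Jensen's inequality on $[0,x_0]$, we get
\[
\rho^*\ge\rho(g,\lambda)\ge\pi(1+\lambda)^{-B}e^{-By/(\pi\lambda)}\ge\{1-o(1)\}\{e(y+2)\}^{-B}.
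\]
By (\ref{score}) and H\"older's inequality on $x>x_0$, we have $\nu\rho^*\le x_0\rho^*+z^A\nu^B$. Hence $\rho^*\le\{1+o(1)\}(z/\mu)^A$. The two bounds and the weighted inequality of arithmetic and geometric means give
\[
\bar g+2\ge(z/A)^A\{(y+2)/B\}^B\ge\{1-o(1)\}Z .
\]
Therefore $I(\mu)\ge I_*(\bar g)\ge\{1-o(1)\}a_0Z$.

For the upper bound, fix $\eta>0$ and put
\[
\nu=(1+\eta)\mu,\qquad y=\lceil BZ\rceil,\qquad\varepsilon=(1+\eta)AZ/\mu,\qquad g=(1-\varepsilon)\delta_y+\varepsilon f_\nu .
\]
Then $(ey)^{-B}\le(1+\eta)^{-A}\varepsilon^A$ and $\rho(g,\nu)\ge\varepsilon^A$. By subadditivity,
\[
\rho(g,\lambda)\le\min\{(ey)^{-B},\lambda^{-B}\}+\varepsilon^A\rho(f_\nu,\lambda).
\]
By (\ref{score}), $\rho(f_\nu,\lambda)$ increases in $\lambda\le\nu$. As $\lambda,\nu\to\infty$,
\[
\rho(f_\nu,\lambda)=\frac1{(1+\nu)^A(1+\lambda)^B-\nu^A\lambda^B}\sim\frac1{A(\lambda/\nu)^B+B(\nu/\lambda)^A}.
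\]
This tends to zero at $\lambda=x_0$, and to a limit $\rho_\eta<1$ at $\lambda=\mu$. Also $x_0^{-B}=o(\varepsilon^A)$.

So $\rho(g,\lambda)/\varepsilon^A$ is at most $(1+\eta)^{-A}+o(1)$ on $[0,x_0]$, and at most $\rho_\eta+o(1)$ on $[x_0,\mu]$. Thus $\min T(g)>\mu$ for large $\mu$, and
\[
I(\mu)\le\sum g\log(1/f_{\mu_0})=\log(1+\mu_0)+a_0\bar g\le(1+\eta)^2a_0Z+O(1).
\]
Letting $\eta\downarrow0$ completes the proof. \qed

\end{document}
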